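# Training Examples as a Vocabulary: When Constant-Step SGD Can Reach Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant-step stochastic gradient descent (SGD) is a Markov chain, and much of its theory depends on where this chain can go. Irreducibility is usually obtained from nondegenerate noise. However, a fixed set of $n$ examples offers only $n$ possible updates, however many parameters the model has. In this article, we treat these updates as a finite *vocabulary* and settle the irreducibility problem for two-layer tanh networks with fixed output signs and logistic-type losses. For generic data in dimension $d\ge2$, every width $m\ge3$ and every sufficiently small constant step size, the states reachable from any initialization with distinct neurons are dense in parameter space if and only if the data are not linearly separable. The step size does not depend on the initialization, the target or the accuracy $\varepsilon$, and $O(\log(1/\varepsilon))$ steps suffice. Thus $d+1$ examples are enough at every width, and fewer never are. We also show that one data order, chosen without seeing the random initialization, can teach a prescribed function to all sufficiently wide networks.

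## 1 Introduction

The Markov chain viewpoint is a standard way to study SGD with a constant step size (Dieuleveut et al., 2020). For nonconvex losses, results on its long-run behavior typically assume that the noise can move the parameters in every direction (Yu et al., 2021; Azizian et al., 2024). A similar assumption appears in security: Shumailov et al. (2021) explain their data ordering attacks through a nonsingular gradient covariance.

These assumptions fail when there are more parameters than examples. For a linearized network, the iterates stay in an affine subspace of dimension at most $n$. For a nonlinear network the updates do not commute, so more may be reachable. But SGD can neither run an update backwards nor shorten it. This leads to the question: *can the order of a fixed finite data set, at a fixed step size, take an overparameterized network arbitrarily close to any parameter?*

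We approach this question through an idea of Cai (2024), who showed that compositions of finitely many maps can approximate every orientation-preserving diffeomorphism. That vocabulary is designed for the purpose. Here it is dictated by the data, as Table 1 illustrates.

**Table 1.** Comparison of the two vocabularies.

| | Cai (2024) | This paper |
|---|---|---|
| Word | A designed flow map | Training on one example |
| Sentence | A deep network | A data order |
| Points being moved | Inputs | Neurons |
| Inverse words | Included | Unavailable |
| Kronecker's theorem gives | Dense times | Dense directions |

### 1.1 Contributions

1. We give a necessary and sufficient condition on generic data for small constant-step SGD to be topologically irreducible in our model (Theorem 2.2 and Corollary 2.3).
2. We prove that the forward flows of the examples approximate every orientation-preserving diffeomorphism of neuron space (Theorem 2.4).
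3. We construct data orders that teach a given function to wide networks without knowledge of the width or the random seed (Theorem 5.1).

### 1.2 Related works

**SGD as a Markov chain.** Emmanouilidis et al. (2026) obtain irreducibility for reshuffled SGD by adding Gaussian perturbations. Shirokoff and Zaleski (2024) study the unperturbed chain for objectives that split into a sum over coordinates, and find a decomposition into absorbing sets. Symmetries of neural networks create invariant sets (Chen et al., 2023). We know of no earlier irreducibility theorem for a fixed data set and arbitrarily large width.

**Data ordering and machine teaching.** Shumailov et al. (2021) show experimentally that reordering clean data can plant backdoors. Liu et al. (2017) obtain exponential teaching rates for linear learners from synthesized or rescalable examples, and Lessard et al. (2019) apply optimal control to a least-squares learner. Our examples cannot be altered, and their number does not grow with the model or the accuracy.

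**Flows and control theory.** Cuchiero et al. (2020), Agrachev and Sarychev (2022), and Duan and Cai (2023) prove interpolation or approximation results for designed control families that include flows in both directions. We have only forward flows. Rescaling by a contraction to find flows in a closure is an idea from holomorphic dynamics (Loray and Rebelo, 2003). Covering a ball by its contracted images is a standard route to robust density (Homburg and Nassiri, 2014). Our main work is to produce such contractions from training examples.

### 1.3 Outline

Section 2 gives the setting and the main results. Section 3 treats flows, and Section 4 passes to a fixed step size. Section 5 considers unknown initializations, and Section 6 discusses limitations. Complete proofs are in the appendices.

## 2 Notations and main results

### 2.1 Preliminaries

A smooth diffeomorphism or embedding is *orientation-preserving* (OP) if its derivative lies in $GL^+$, the group of matrices with positive determinant. The *2-jet* of a map at a point is its Taylor polynomial of degree two. We write $[X,X']=DX'\,X-DX\,X'$ and use the following classical facts.

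- **Accessibility** (Krener, 1974). If the Lie algebra generated by some smooth vector fields spans the tangent space at a point, then the set reachable from that point by forward flows has nonempty interior.
- **Disc theorem** (Hirsch, 1976, Chapter 8). Two OP embeddings of a closed $d$-ball into $\mathbb R^d$ differ by the time-one map of a smooth, compactly supported, time-dependent field.
- **Moving points.** For $d\ge2$, an OP diffeomorphism can send finitely many distinct points to any distinct points, with a prescribed positive multiple of $I$ as derivative at each.
- **Poincaré linearization.** If $h$ is analytic, $h(0)=0$ and $Dh(0)=I/2$, then $\Lambda\circ h=\Lambda/2$ near $0$ for an analytic $\Lambda$ with $\Lambda(0)=0$ and $D\Lambda(0)=I$.

### 2.2 Notations

Let $d\ge2$. The data are $(x_i,y_i)\in(\mathbb R^d\setminus\{0\})\times\{\pm1\}$, $i=1,\dots,n$, and $v_i=y_ix_i$. A bias can be included as an input coordinate.

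**Definition 2.1.** The data are *linearly separable* if some $u\ne0$ satisfies $u\cdot v_i\ge0$ for all $i$. They are *generic* if no two inputs are parallel or orthogonal, and some angle between inputs is an irrational multiple of $\pi$.

For $n\ge2$, almost all data are generic. If the data are not linearly separable, the $v_i$ positively span $\mathbb R^d$. Then $\sum_i\alpha_iv_i=0$ for some $\alpha_i>0$, and each $b\in\mathbb R^d$ can be written as

$$b=\sum_i s_iv_i,\qquad s_i\ge0,\qquad \sum_i s_i=O(|b|).\tag{1}$$

With $\sigma=\tanh$ and an output scale $A>0$, the network is

$$F_\theta(x)=\frac Am\sum_{j=1}^m\sigma(w_j\cdot x),\qquad \theta=(w_1,\dots,w_m).$$

Since $\sigma$ is odd, fixed output signs can be absorbed into the $w_j$. The loss is $\ell(yF_\theta(x))$, where $\ell$ is smooth and $\ell'<0<\ell''$, as for the logistic and exponential losses. Put $g=-\ell'$ and

$$Y_i(w)=\sigma'(v_i\cdot w)v_i,\qquad G_i(\theta)=g(F_\theta(v_i))\in[g(A),g(-A)].$$

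One SGD step on example $i$, with learning rate $\eta m/A$, is

$$T_i(\theta)_j=w_j+\eta\,G_i(\theta)\,Y_i(w_j).\tag{2}$$

An *order* is a finite sequence of indices, with repetitions allowed. Equal neurons stay equal under (2), so we work on the open dense set $\mathcal C\subset\mathbb R^{md}$ of states with distinct neurons.

Let $\phi_i^t$ be the flow of $Y_i$. Adapting Cai's terms, we call $\phi_i^t$ with $t\ge0$ a *word*, and a finite composition of words a *sentence*. A *loop* is a sentence that fixes $0$. Maps of $\mathbb R^d$ act on states neuron by neuron. We write $\mathfrak g$ for the Lie algebra generated by the $Y_i$.

### 2.3 Main theorem

**Theorem 2.2.** Let $m\ge3$, and let the data be generic and not linearly separable. There are $\eta_0,C>0$, depending only on the data, $\ell$, $A$ and $m$, with the following property. For all $\eta\in(0,\eta_0]$, $\theta_0,\theta^*\in\mathcal C$ and $\varepsilon\in(0,1)$, there is an order such that

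$$|T_{i_k}\circ\dots\circ T_{i_1}(\theta_0)-\theta^*|<\varepsilon,\qquad k\le C'+C\eta^{-1}\log(1/\varepsilon),$$

where $C'$ does not depend on $\varepsilon$. Conversely, if the data are linearly separable, the reachable set is not dense for any $\eta$ or $\theta_0$.

**Corollary 2.3.** In the nonseparable case of Theorem 2.2, fix $\eta\le\eta_0$ and sample the examples independently and uniformly.

1. From every state in $\mathcal C$, SGD visits each nonempty open set with positive probability.
2. Every stationary law that gives positive mass to $\mathcal C$ has support $\mathbb R^{md}$.
3. Every continuous function that no $T_i$ ever increases is constant.

*Remark.* Any $d$ examples are linearly separable, while $d+1$ need not be. The dependence on $\varepsilon$ is of the optimal order for covering a ball, since orders of length at most $k$ produce at most $n^{k+1}$ states.

### 2.4 Sketch of the proof

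From now on the data are generic and not linearly separable, unless stated otherwise. The proof rests on the following result.

**Theorem 2.4.** For every OP diffeomorphism $\Psi$ of $\mathbb R^d$, compact set $\Omega$ and $\varepsilon>0$, some sentence $h$ satisfies $\|h-\Psi\|_{C^1(\Omega)}<\varepsilon$.

The construction has two parts.

**Part 1:** Prove Theorem 2.4. We gather $\Omega$ into a tiny ball, deform it there, and expand it by reading the gathering sentence backwards.

**Part 2:** Pass to a fixed step size. Discretization leaves an error of order $\eta$. We remove it with finitely many orders that contract parameter space locally and serve as digits in an expansion of the target.

Reading backwards is useful because $Y_i(-w)=Y_i(w)$. If $h^\dagger$ consists of the words of $h$ in reverse order, this symmetry gives

$$h^\dagger(w)=-h^{-1}(-w).\tag{3}$$

## 3 Proof of the construction Part 1

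### 3.1 Application of Kronecker's theorem

If $v_i\cdot P<0$, a word of the right duration moves $P$ to its mirror image in $v_i^\perp$. Since $\sigma'$ is even, its derivative at $P$ is $I$. Define the *fold* along $v_i$ to be this reflection when $v_i\cdot P<0$, and the identity otherwise.

By Kronecker's theorem, two reflections at an irrational angle generate a dense set of plane rotations. The following result builds on this fact.

**Theorem 3.1** (Burchard et al., 2017, Theorem 1 and Propositions 4.1–4.2). Suppose a set of directions lies in no closed hemisphere, does not split into two nonempty mutually orthogonal subsets, and contains an angle incommensurable with $\pi$. Then some sequence of folds along these directions gives every point of the unit sphere a dense trajectory.

Our data satisfy these hypotheses. Folds therefore carry a small set, almost undistorted, to places where it can be contracted with little outward motion.

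We need this argument for SGD as well as for flows. Fix $0<\kappa_-\le\kappa$. A *step along $v_i$* is one of

$$\phi_i^\gamma,\qquad \mathrm{id}+\gamma Y_i,\qquad(\mathrm{id}-\gamma Y_i)^{-1},\qquad\gamma\in[\kappa_-,\kappa].$$

At each turn we choose $i$, and an opponent chooses the step. A *run* is a sequence of steps with the same $i$.

**Lemma 3.2.** There are $\kappa_0,C_0>0$, depending only on the data, such that for $\kappa\le\kappa_0$ we can map any compact set into the ball $B(0,C_0\kappa)$ in finitely many steps, whatever the opponent does.

### 3.2 Application of the Lie product formula

Near the origin, loops have no constraints up to second order.

**Lemma 3.3.** For every $B\in GL^+$ and homogeneous quadratic map $Q$, there is a loop $h(w)=Bw+Q(w)+O(|w|^3)$.

We denote this 2-jet by $(B,Q)$. Let $\mathcal S$ consist of the maps $F$, defined on open subsets of $\mathbb R^d$, with the following property. For every compact subset of the domain, every tolerance and all sufficiently small $\delta>0$, some sentence $h$ makes $\delta^{-1}h(\delta\,\cdot)$ approximate $F$ in $C^1$ to that tolerance.

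**Lemma 3.4.** The family $\mathcal S$ is closed under composition and local $C^1$ limits. It contains the local flows of all smooth vector fields.

## 4 Proof of the construction Part 2

### 4.1 Contract the parameter space

Let $\Phi_i^s$ be the flow of $\dot w_j=G_i(\theta)Y_i(w_j)$ on $\mathbb R^{md}$. A *schedule* is a finite composition of these flows with $s\ge0$. The factor $G_i$ only changes the speed. Hence, for each sentence and each state, there is a *matching* schedule that moves that state along the same path.

**Lemma 4.1.** Any state in $\mathcal C$ can be sent exactly to any other by a sentence, and hence by a schedule.

A matching schedule has a different derivative from its sentence, because $G_i$ couples the neurons. The next statement therefore needs a separate proof. It is the only place where we use $\ell''>0$ and $m\ge3$.

**Proposition 4.2.** Some schedule $\Phi$ has a fixed point $\theta^\sharp\in\mathcal C$ with $\|D\Phi(\theta^\sharp)\|<1$.

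### 4.2 Return to a fixed compact set

An SGD step applies the same map $\mathrm{id}+\gamma Y_i$ to all neurons, with $\gamma\in[\eta g(A),\eta g(-A)]$. We *track* a word $\phi_i^t$ by repeating example $i$ until these values of $\gamma$ add up to at least $t$.

The $Y_i$ and their derivatives are bounded. Thus tracking a fixed sentence $h$ gives a neuron map within $O(\eta)$ of $h$ in $C^1(\mathbb R^d)$, uniformly in the starting state. This is the usual estimate for Euler's method, and it also holds for the implicit steps $(\mathrm{id}-\gamma Y_i)^{-1}$.

**Lemma 4.3.** There is a compact set $\mathcal K\subset\mathcal C$ such that, for all sufficiently small $\eta$, every state of $\mathcal C$ can be sent into $\mathcal K$ by some order, and is the image of a point of $\mathcal K$ under some order.

### 4.3 Finish the construction

By Lemma 4.1 and Proposition 4.2, a ball around $\theta^\sharp$ is covered by finitely many contracted images of itself. This property survives discretization and gives arbitrary accuracy inside the ball. Lemma 4.3 then connects the ball to all of $\mathcal C$ at a single step size. Appendix C.2 gives the details.

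## 5 Teaching without seeing the initialization

Theorem 2.4 moves a whole distribution of neurons at once. For wide networks, the order therefore need not depend on the random draw.

**Theorem 5.1.** Initialize the neurons independently from a law $\mu$ with a density. Let $F^*(x)=\sum_r a_r\sigma(u_r\cdot x)$ be a finite sum with $\sum_r|a_r|\le A$, let $\Omega$ be compact, and let $\varepsilon>0$. For every sufficiently small $\eta$ there is one order, independent of $m$ and of the initialization, whose final state $\theta$ satisfies

$$\lim_{m\to\infty}\Pr\Big(\sup_\Omega|F_\theta-F^*|<\varepsilon\Big)=1.$$

Here the threshold for $\eta$ may depend on the target and the accuracy. Any finite tanh network is an admissible target after a positive rescaling, which preserves its classification rule. The target need not agree with the labels.

For separable data the conclusion fails. If $u\cdot v_i\ge0$ for all $i$, the prediction $F_\theta(u)$ never decreases.

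## 6 Conclusion

For the networks studied here, with generic data and a small constant step, linear separability and coincident neurons are the only obstructions to topological irreducibility. The rank of the gradient noise imposes no further restriction.

The results concern tanh activations and training of the hidden layer. The threshold $\eta_0$ is not explicit and may depend on the width. The orders may be very long and very unlikely under random sampling, and they need not use each example once per epoch. We do not claim recurrence or the existence of a stationary law.

## A Additional lemmas

Put $S_i(\lambda)=I+(\lambda-1)v_iv_i^T/|v_i|^2$. A product of such matrices with $\lambda\in[0,1]$ has norm less than $1$ if the directions with $\lambda<1$ span $\mathbb R^d$. Indeed, a vector whose norm is preserved must be fixed by every factor.

A run along $v_i$ changes only the coordinate $z=v_i\cdot w$, by an increasing map $Z(z)$. Its derivative is $S_i(Z'(z))$.

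**Lemma A.1.** For small $\kappa$, every run satisfies

$$Z'(z)=e^{O(\kappa)}\,\sigma'(Z(z))/\sigma'(z).\tag{4}$$

Suppose $Z(a)=b$, and let $\lambda=\sigma'(b)/\sigma'(a)$. There is $c_0>0$ such that, if $v_i\cdot P=a$ and $(1+\lambda)r\le c_0$, then on $B(P,r)$

$$Z'=\lambda\exp\big(O(\kappa+(1+\lambda)r)\big).\tag{5}$$

All constants depend only on the data.

*Proof.* The function $(\log\sigma')'=-2\tanh$ is bounded by $2$ and is Lipschitz. For a flow step, $Z'=\sigma'(Z)/\sigma'(z)$ exactly. For an explicit or implicit step with increment $\Delta=Z-z$, the derivative is $1-2\Delta\tanh z$ or $(1+2\Delta\tanh Z)^{-1}$. Hence

$$\Big|\log Z'-\log\frac{\sigma'(Z)}{\sigma'(z)}\Big|=O(\Delta^2)=O\Big(\kappa\int_z^Z\sigma'\Big).$$

Summing over the run and using $\int_{\mathbb R}\sigma'=2$ gives (4).

Integrating (4) gives $|\int_b^{Z(z)}1/\sigma'|\le e^{O(\kappa)}|\int_a^z1/\sigma'|$. Since $\log\sigma'$ is Lipschitz, $\min(1,|Z(z)-b|)=O(\lambda r)$ on the ball. For small $c_0$ this gives $|Z(z)-b|=O(\lambda r)$, and (5) follows. ∎

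**Lemma A.2.** Let $L$ evaluate vector fields and finitely many of their derivatives at finitely many points. For $X\in\mathfrak g$ and $t\in\mathbb R$, the pullback $(\phi_i^t)^*X=(D\phi_i^t)^{-1}X\circ\phi_i^t$ satisfies $L((\phi_i^t)^*X)\in L(\mathfrak g)$.

*Proof.* The left side is analytic in $t$. Its derivatives at $0$ are $L(\mathrm{ad}_{Y_i}^kX)$, which lie in the finite-dimensional space $L(\mathfrak g)$. ∎

**Lemma A.3** (Lie product formula). Consider a family of locally defined maps that contains the identity and is closed under composition and local $C^1$ limits. The smooth fields whose local flows belong to the family for all real times form a Lie algebra. It is closed under local $C^1$ convergence to smooth fields.

*Proof.* Composing the time-$s$ flows of $X$ and $X'$ gives $\mathrm{id}+s(X+X')+O(s^2)$. The commutator of their time-$\sqrt s$ flows is $\mathrm{id}+s[X,X']+O(s^{3/2})$. Both expansions hold locally in $C^2$. The $\lfloor t/s\rfloor$-th iterates are therefore consistent schemes for the corresponding flow and its variational equation. They converge in $C^1$ on compact subsets of the domain of that flow. The last assertion is continuous dependence on the field. ∎

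## B Proofs of lemmas and propositions

### B.1 Proof of Lemma 3.2

In an unending run, $Z\to+\infty$ uniformly on compact sets. We can therefore stop a marked point at any level ahead of it, with overshoot $O(\kappa)$.

**(1) Make the set small.** By (4), the derivative of a long run is arbitrarily close to $S_i(0)$ on a given compact set. Since $\|S_n(0)\cdots S_1(0)\|<1$, a cycle of long runs contracts the convex hull of our set by a fixed factor. Repeating this places the set in a ball $B(P_0,r_0)$, with $r_0$ as small as we wish. We mark $P_0$, which may be far from the origin.

**(2) Contract with little outward motion.** Fix $\rho<1$ larger than $\|S_n(1/2)\cdots S_1(1/2)\|$, and let $\beta\in(0,1)$ be chosen below. By Theorem 3.1 and compactness of the sphere, there is $K=K(\beta)$ such that, for any $P$ and $i$, at most $K$ folds take $P$ to a point $P'$ with $|v_i\cdot P'|\le\beta|P|$.

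Imitate these folds by runs, each with $\lambda=1+O(\kappa)$. Folds are 1-Lipschitz, so the marked point ends within $O(K\kappa)$ of $P'$. Call its $v_i$-coordinate $a$.

Next, run along $v_i$ to the level $b\in[|a|,|a|+1]$ at which $\sigma'(b)=\sigma'(a)/2$. This level exists because $\cosh^2 1>2$. Apart from the overshoot, the squared norm of the marked point increases by

$$(b^2-a^2)/|v_i|^2\le(2|a|+1)/|v_i|^2.$$

Thus, if $|P|\le R$ and $R\ge1/\beta$, the new norm is at most $R+O(\beta+K\kappa)$.

A *round* does this for $i=1,\dots,n$. Take $\kappa_0\le\beta/K$, and take $\kappa_0$ and $r_0$ small in terms of $K$. By (5), the derivative of a round on $B(P,r_0)$ is then close enough to $S_n(1/2)\cdots S_1(1/2)$ to have norm at most $\rho$. After $k$ rounds, the set lies in $B(P_k,r_0\rho^k)$, where

$$|P_k|\le\max(|P_0|,1/\beta)+C_1\beta k.$$

The constant $C_1$ does not depend on $\beta$.

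**(3) Return.** Write $-P_k=\sum s_iv_i$ as in (1). Move the marked point by $s_iv_i$ for each $i$ in turn, so that it ends within $O(\kappa)$ of $0$. These runs have $\lambda\le\exp(2s_i|v_i|^2+O(\kappa))$.

By (5), their composition is $L_k$-Lipschitz on $B(P_k,r)$ whenever $2L_kr\le c_0$. Here $L_k=\exp(C_2(1+|P_k|))$, and $C_2$ does not depend on $\beta$. Choose $\beta$ so that $C_1C_2\beta<\log(1/\rho)$. Then $L_kr_0\rho^k\to0$, and a large $k$ completes the proof. ∎

### B.2 Proof of Lemma 3.3

**(1) Choose a base point.** There is $p$ with

$$\sum_i\alpha_i|v_i|^2\tanh(v_i\cdot p)\ne0.\tag{6}$$

Otherwise, scaling $p$ to infinity would give $\sum_i\alpha_i|v_i|^2\operatorname{sign}(v_i\cdot p)=0$ off the hyperplanes $v_i^\perp$. These hyperplanes are distinct, and crossing just one changes the sum.

Put $z_i=v_i\cdot p$, and let $\mathfrak j$ be the space of 2-jets at $p$ of fields in $\mathfrak g$. We show that it contains all 2-jets. Note that the jets in $\mathfrak j$ vanishing at $p$ form a Lie algebra.

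**(2) Obtain shears.** For $j\ne i$, write $v_j=\chi v_i+u$ with $u\perp v_i$. Genericity gives $\chi\ne0$ and $u\ne0$. With $z=v_i\cdot w$ and $Z=v_i\cdot\phi_i^t(w)$,

$$(\phi_i^t)^*Y_j(w)=\sigma'(u\cdot w+\chi Z)\Big(u+\chi\frac{\sigma'(z)}{\sigma'(Z)}v_i\Big).$$

Let $Z_0$ be the value of $Z$ at $w=0$. As $t\to\pm\infty$, we have $Z_0\to\pm\infty$. Since $Z'=\sigma'(Z)/\sigma'(z)$, we also have $Z-Z_0\to0$ locally in $C^2$. Moreover,

$$\frac{\sigma'(s+r)}{\sigma'(s)}=(\cosh r+\tanh s\,\sinh r)^{-2}\to e^{\mp2r}\qquad(s\to\pm\infty),$$

locally with all derivatives in $r$.

Multiply the pullback by $\sigma'(Z_0)/(\chi\sigma'(\chi Z_0))$. Its two limits are $e^{2u\cdot w}Y_i$ and $e^{-2u\cdot w}Y_i$, whose jets lie in $\mathfrak j$ by Lemma A.2. Linear combinations of these with $Y_i$ give the jets of

$$X_{i,u}=(u\cdot(w-p))Y_i\qquad\text{and}\qquad(u\cdot(w-p))^2v_i.$$

By linearity, the first is available for every $u\perp v_i$.

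**(3) Obtain all jets.** The values $Y_i(p)$ span $\mathbb R^d$. The derivative of $X_{i,u}$ at $p$ is $\sigma'(z_i)v_iu^T$. In a basis chosen among the $v_i$, these include all off-diagonal matrix units, so they generate $\mathfrak{sl}_d$. The field $\sum_i\alpha_iY_i/\sigma'(z_i)$ vanishes at $p$ and has nonzero divergence there by (6). Hence every linear part occurs among the jets vanishing at $p$.

The purely quadratic jets in $\mathfrak j$ thus form an $\mathfrak{sl}_d$-module. Within the space of quadratic fields, the divergence-free fields form an irreducible submodule with irreducible quotient $(\mathbb R^d)^*$ (Fulton and Harris, 1991, Lectures 11–15). Step (2) gave a nonzero divergence-free element. It remains to find one with nonzero divergence.

Take $X\in\mathfrak g$ with $X(p)=0$ and $DX(p)=I$, and put $q=\nabla\operatorname{div}X(p)$. The jet of $[X,X_{i,u}]$ is purely quadratic. The identity $\operatorname{div}[X,X']=X\cdot\nabla\operatorname{div}X'-X'\cdot\nabla\operatorname{div}X$ gives

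$$\nabla\operatorname{div}[X,X_{i,u}](p)=-\sigma'(z_i)\big(2|v_i|^2\tanh z_i+q\cdot v_i\big)u.$$

If the expression in parentheses vanished for every $i$, summing with weights $\alpha_i$ would contradict (6). So $\mathfrak j$ contains all 2-jets.

**(4) Pass to loops.** The flows act by composition on the manifold of 2-jets at $0$ of OP local diffeomorphisms. By (3), this action satisfies Krener's rank condition at jets with value $p$. By equation (1), a sentence can send any point to any other.

Move $0$ to $p$ and apply Krener's theorem to obtain an open set of jets of sentences. Then use one fixed sentence to bring the value of one of these jets back to $0$. This shows that the semigroup $\Gamma$ of jets of loops has nonempty interior in the group of pairs $(B,Q)$.

By the reversal formula, the linear parts of $\Gamma$ are closed under inversion. They form a subgroup of the connected group $GL^+$ with nonempty interior, hence all of $GL^+$. Consequently, the additive semigroup $\mathcal Q=\{Q:(I,Q)\in\Gamma\}$ has nonempty interior.

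Write $B\cdot Q=BQ(B^{-1}\,\cdot)$. Let $h$ have jet $(I,Q)$, and let $a$ be a loop with derivative $R\in SO(d)$. Then $a\circ h^k\circ a^\dagger$ has jet $(I,kR\cdot Q+O(1))$. Hence the closed convex cone generated by $\mathcal Q$ is rotation invariant.

The only rotation-invariant quadratic map is zero. For $d=2$, use $R=-I$. For $d\ge3$, invariance forces $Q(w)=c|w|w$, and evenness forces $c=0$. Averaging an interior point over $SO(d)$ therefore shows that the cone is the whole space.

Thus finitely many elements of $\mathcal Q$ positively span the space, and every vector is within a bounded distance of $\mathcal Q$. Also, $\mathcal Q$ contains arbitrarily large balls, being an additive semigroup with interior. Adding these two facts shows that $\mathcal Q$ is the whole space. Hence $\Gamma$ contains every $(B,Q)$. ∎

### B.3 Proof of Lemma 3.4

The closure properties follow from the definition, by approximating the outer map of a composition on a compact neighborhood of the intermediate image.

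For $b=\sum s_iv_i$ as in (1), words of durations $\delta s_i$ give translation by $b$ in the limit, since $\sigma'(0)=1$. Lemma 3.3 gives every map in $GL^+$. If $h$ has jet $(I,Q)$, then

$$\delta^{-1}h(\delta x)=x+\delta Q(x)+O(\delta^2)$$

locally in $C^2$, so $h^{\lfloor t/\delta\rfloor}$ gives the flow of $Q$. The Lie algebra of Lemma A.3 therefore contains all fields of degree at most two.

These generate all polynomial fields, as in Cuchiero et al. (2020). Indeed, in any linear coordinates,

$$[x_2^2\partial_2,x_2^k\partial_1]=kx_2^{k+1}\partial_1,\qquad[x_2^2\partial_2,x_1x_2^k\partial_1]=kx_1x_2^{k+1}\partial_1,$$

$$[x_1\partial_2,x_2^k\partial_1]=kx_1x_2^{k-1}\partial_1-x_2^k\partial_2.$$

This gives all fields $(u\cdot x)^kb$, which span the polynomial fields. Polynomial fields are locally $C^1$-dense in the smooth fields. ∎

### B.4 Proof of Lemma 4.1

We use Theorem 2.4, whose proof in Appendix C.1 needs only Section 3. It implies that the images of any $\theta\in\mathcal C$ under sentences are dense.

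Let $\mathcal D(\theta)=\{(X(w_j))_j:X\in\mathfrak g\}$. By Lemma A.2, the derivative of a sentence $h$ maps $\mathcal D(\theta)$ onto $\mathcal D(h\theta)$. The dimension of $\mathcal D$ is maximal on an open set, which every orbit meets. Hence it is constant on $\mathcal C$, and $\mathcal D$ is continuous there.

Approximate in $C^1$ a diffeomorphism that fixes all neurons and has derivative $2I$ at $w_j$ and $I$ at the others. In the limit, $\mathcal D(\theta)$ is invariant under doubling the $j$-th component, and hence under projection onto it. Since the $Y_i(w_j)$ span $\mathbb R^d$, we get $\mathcal D(\theta)=\mathbb R^{md}$.

By Krener's theorem for the fields $-Y_i$, the states that can be sent to a given target contain an open set. Every orbit meets that set. ∎

### B.5 Proof of Proposition 4.2

Write a state as $(c,\xi)$, where $c$ is the mean neuron and $\xi_j=w_j-c$. Let $\Pi$ subtract the mean over $j$, and put $H=\Pi\mathbb R^m$. We regard $\xi$ as a matrix with columns $X_1,\dots,X_d\in H$.

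**(1) Expand a matching schedule.** Let $h$ be a loop with jet $(B,Q)$ and vector of durations $t$. Match it at the state $0$. The resulting schedule sends $w_j$ to $h_{\tau(\theta)}(w_j)$, where $h_\tau$ is the sentence with durations $\tau$.

The function $\tau(\theta)$ is smooth and invariant under permutations of the neurons. Therefore $\tau(0,\xi)=t+O(|\xi|^2)$. Up to $O(|\xi|^3)$, this change in durations moves all neurons equally. The diagonal $\xi=0$ is invariant as well. It follows that the schedule has linear part $(c,\xi)\mapsto(Mc,(B\xi_j)_j)$ for some matrix $M$. At $c=0$, the quadratic part of its $\xi$-component is $\Pi Q(\xi):=\Pi(Q(\xi_j))_j$.

On the diagonal, the motion along $v_i$ is $\dot z=|v_i|^2g(A\sigma(z))\sigma'(z)$. A word that takes $z$ from $a$ to $b$ thus contributes the factors

$$S_i\Big(\frac{\sigma'(b)}{\sigma'(a)}\Big)\ \text{ to }B,\qquad S_i\Big(\frac{\sigma'(b)\,g(A\sigma(b))}{\sigma'(a)\,g(A\sigma(a))}\Big)\ \text{ to }M.\tag{7}$$

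**(2) Every 2-jet occurs with $\|M\|$ arbitrarily small.** Since $g$ is strictly decreasing, a nontrivial fold contributes $I$ to $B$ and a factor $S_i(\lambda)$ with $\lambda<1$ to $M$.

Fix a unit vector $P$. The nontrivial folds of a dense trajectory from $P$ must have spanning directions. So some initial segment has $\|M\|<1$. By continuity, the same folds give a uniform bound below $1$ near $P$. Theorem 3.1 lets us return near $P$ by further folds, which do not increase $\|M\|$. Repeating this gives fold sequences with $B=I$, $M\to0$ and endpoints tending to $P$.

Close each gap by a short sentence, and attach fixed sentences from $0$ to $P$ and back. We obtain loops with $M\to0$ and $B\to B_0\in GL^+$.

We next correct $B$. The derivatives of loops with at most $k$ words, each of duration at most $k$, form a compact set. These sets cover $GL^+$, so one has interior by Baire's theorem. After composition with a fixed loop, a neighborhood of $B_0^{-1}$ is realized by loops with bounded $M$. Hence some loop $s$ has $B=I$ and $\|M\|\le1/2$. Call its quadratic part $Q_s$.

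The rotation average of $Q_s$ is zero. By Carathéodory's theorem, $\sum_l p_lR_l\cdot Q_s=0$ for finitely many rotations $R_l$ and numbers $p_l>0$. Put $B_l=R_l/p_l$, so that $\sum_lB_l\cdot Q_s=0$. Choose loops $a_l,a_l'$ with jets $(B_l,0),(B_l^{-1},0)$. The composition over $l$ of $a_l\circ s^k\circ a_l'$ has jet $(I,0)$ and $\|M\|=O(2^{-k})$. Composing it with a loop from Lemma 3.3 proves the claim.

**(3) Rescale.** Define a family $\mathcal S'$ of local maps $F$ of $H^d$ in the same way as $\mathcal S$, now requiring rescaled schedules to approximate $(c,\xi)\mapsto(0,F(\xi))$. It is closed under composition and local $C^1$ limits. By (1) and (2), it contains the action of $GL^+$.

For a loop with jet $(I,Q)$ and $\|M\|\le1/2$, the rescaled schedule is

$$c'=Mc+\delta\,a(\delta,c,\xi),\qquad\xi'=\xi+\delta\,b(\delta,c,\xi),$$

where $a,b$ are smooth up to $\delta=0$ and $b(0,0,\xi)=\Pi Q(\xi)$.

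Iterate $\lfloor t/\delta\rfloor$ times, with $t>0$. While the iterates stay bounded, $c_k=O(2^{-k}+\delta)$. Hence $\xi_k$ follows Euler's scheme for $\Pi Q$, with perturbations of total size $O(\delta)$. It therefore stays near the exact trajectory on compact subsets of the domain of the flow.

Tangent vectors grow by at most a factor $1+O(\delta)$ per iteration, so they stay bounded. Their $c$-components are again $O(2^{-k}+\delta)$. Their $\xi$-components follow the variational scheme with total perturbation $O(\delta)$. The convergence thus holds in $C^1$.

By Lemma A.3, $\mathcal S'$ contains the flows of the Lie algebra $\mathfrak a$ generated by the fields $\Pi Q$ and the linear fields $(L\xi_j)_j$.

**(4) Find a contracting field.** Fix $\xi^*$ with distinct entries in every column. We show that some field in $\mathfrak a$ vanishes at $\xi^*$ and has derivative $-I$ there.

Give $H$ the commutative product $x*y=\Pi(x_jy_j)_j$. This is the algebra studied by Harada; we prove the facts we need. Let $\mathcal F$ be the space of polynomial maps $F:H\to H$ such that the field $F(X_b)\partial_a$, meaning $\dot X_a=F(X_b)$, lies in $\mathfrak a$ for all $a\ne b$. It contains the identity. It is closed under $*$, because

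$$\big[\tilde F(X_b)\partial_a,[F(X_b)\partial_a,(X_a*X_a)\partial_a]\big]=2(F*\tilde F)(X_b)\partial_a.$$

Let $x$ be a column of $\xi^*$. The vectors $x,\ x*x,\ x*(x*x),\dots$ are centered evaluations of monic polynomials of degrees $1,2,3,\dots$ at the entries of $x$. By the Vandermonde determinant they span $H$. So $F(x)$ takes every value as $F$ ranges over $\mathcal F$.

Let $\mathcal I=\{DF(x):F\in\mathcal F,\ F(x)=0\}$. By the product rule, this space is stable under left multiplication by every operator $y\mapsto h*y$ with $h\in H$. For $\epsilon_k=\Pi e_k$,

$$\epsilon_k*y=y_k\epsilon_k-y/m.\tag{8}$$

Together with the identity, these operators generate all maps $y\mapsto y_l\epsilon_k$, which span $\operatorname{End}(H)$. Hence $\mathcal I$ is a left ideal.

If it were proper, all its elements would annihilate some $y\ne0$. Then $\partial(F(x))=DF(x)y$ would define a derivation of $(H,*)$ with $\partial x=y$. Differentiating $\epsilon_k*\epsilon_k=(1-2/m)\epsilon_k$ gives

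$$\epsilon_k*\partial\epsilon_k=(1/2-1/m)\,\partial\epsilon_k.$$

The operator (8) has eigenvalues $1-2/m$ and $-1/m$. Neither equals $1/2-1/m$ when $m\ge3$. So $\partial=0$, a contradiction. Thus $\mathcal I=\operatorname{End}(H)$.

The fields in $\mathfrak a$ vanishing at $\xi^*$ therefore realize every off-diagonal block as a derivative. Their brackets realize all of $\mathfrak{sl}(H^d)$. Moreover, sums of the divergence-free fields $F(X_b)\partial_a$ take every value at $\xi^*$. Subtracting a suitable sum from the field $\xi\mapsto\xi$ gives a field that vanishes at $\xi^*$ and has nonzero divergence. Hence every derivative occurs, including $-I$.

**(5) Conclude.** Let $F$ be the time-two flow of this field. The map $(c,\xi)\mapsto(0,F(\xi))$ fixes $(0,\xi^*)$. Its derivative has norm below $1/4$ on a small closed ball in $\mathcal C$ around that point. By (3), some schedule maps a rescaled copy of this ball into its interior, with derivative norm below $1/2$. Banach's theorem gives the required fixed point. ∎

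### B.6 Proof of Lemma 4.3

For small $\eta$, Lemma 3.2 brings all neurons into the closed unit ball $\bar B$. They remain distinct, because each step is an injective map of $\mathbb R^d$. Let $\operatorname{sep}(\theta)=\min_{j\ne k}|w_j-w_k|$.

Take any $\theta\in\bar B^m$, allowing coincident neurons. Some OP diffeomorphism sends its distinct positions into the open unit ball, with derivative $3I$ at each. Approximate it by a sentence $h_\theta$ using Theorem 2.4. There are then a neighborhood $U_\theta$ of $\theta$ and $r_\theta>0$ such that every map $\tilde h$ sufficiently $C^1$-close to $h_\theta$ satisfies

$$\tilde h\theta'\in\bar B^m,\qquad\operatorname{sep}(\tilde h\theta')\ge\min(2\operatorname{sep}(\theta'),r_\theta)\qquad(\theta'\in U_\theta).$$

Choose a finite subcover of $\bar B^m$, and let $r$ be the least of its numbers $r_\theta$. For small $\eta$, SGD tracks these finitely many sentences accurately enough. Repeating the operation leads into

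$$\mathcal K=\{\theta\in\bar B^m:\operatorname{sep}(\theta)\ge r\}.$$

For the second assertion, every $\theta$ has a preimage $\theta^-$ under $T_i$. Indeed, the continuous map $\gamma\mapsto\eta G_i((\mathrm{id}+\gamma Y_i)^{-1}\theta)$ has a fixed point in $[\eta g(A),\eta g(-A)]$. Since $Y_i$ is even,

$$-\theta^-=(\mathrm{id}-\gamma Y_i)^{-1}(-\theta).$$

Both Lemma 3.2 and tracking allow these implicit steps. Apply the preceding argument to $-\theta$ and use $\mathcal K=-\mathcal K$. ∎

## C Proof of the main theorems

### C.1 Proof of Theorem 2.4

We may assume that $\Omega$ is a closed ball. Choose a closed ball $\Omega'$ centered at $0$ whose interior contains $\Omega\cup\Psi(\Omega)$.

(1) By Lemma 3.3, there is a loop $a$ with $Da(0)=I/2$. Poincaré linearization gives $2^ka^k\to\Lambda$ in $C^1$ on a small ball around $0$, where $\Lambda$ is an OP embedding. Lemma 3.2, applied to flow steps with small $\kappa$, gives a sentence $h$ that maps $\Omega'$ into this ball. Put $h_k=a^k\circ h$. Then $2^kh_k\to E:=\Lambda\circ h$ in $C^1(\Omega')$.

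(2) Put $\tilde E(w)=-E(-w)$, which is also an OP embedding. By the reversal formula,

$$h_k^\dagger(2^{-k}x)=-(2^kh_k)^{-1}(-x)\to\tilde E^{-1}(x)$$

in $C^1$ on compact subsets of $\tilde E(\operatorname{int}\Omega')$.

(3) The disc theorem gives a time-one map $F$ with $F\circ E=\tilde E\circ\Psi$ on $\Omega$. Freezing its field on short time intervals expresses $F$ as a $C^1$ limit of compositions of autonomous flows. Hence $F\in\mathcal S$ by Lemma 3.4. Choose sentences $b_k$ with $2^kb_k(2^{-k}\,\cdot)\to F$ locally in $C^1$. Then

$$h_k^\dagger\circ b_k\circ h_k\to\tilde E^{-1}\circ F\circ E=\Psi\qquad\text{in }C^1(\Omega).\qquad∎$$

### C.2 Proof of Theorem 2.2 and Corollary 2.3

If $u\cdot v_i\ge0$ for all $i$, then $u\cdot w_1$ never decreases under SGD. This proves the converse. Now suppose that the data are not linearly separable.

(1) Take $\Phi$ and $\theta^\sharp$ from Proposition 4.2. Choose $r$ so that $\Phi$ is a contraction of $W=\bar B(\theta^\sharp,2r)\subset\mathcal C$, and put $U=B(\theta^\sharp,r)$.

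For each $\theta\in\bar U$, Lemma 4.1 gives a schedule sending $\theta^\sharp$ to $\theta$. Precede it by a high power of $\Phi$. The resulting diffeomorphism maps $W$ into its interior, has derivative norm below $1/2$ on $W$, and maps $U$ onto a neighborhood of $\theta$. By compactness, finitely many such schedules $\Psi_l$ satisfy

$$\bar U\subset\bigcup_l\Psi_l(U).\tag{9}$$

Similarly, finitely many schedules suffice to send each point of $\mathcal K$ into $U$, and the images of $U$ under finitely many schedules cover $\mathcal K$.

(2) In these finitely many schedules, replace each $\Phi_i^s$ by $T_i^{\lfloor s/\eta\rfloor}$. The replacements converge locally in $C^1$ as $\eta\to0$. The inclusions, coverings and derivative bounds above are stable under small $C^1$ perturbations. Fix $\eta_0$ so that they, and Lemma 4.3, hold for all $\eta\le\eta_0$. We keep the name $\Psi_l$ for the discretized maps.

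(3) By Lemma 4.3 and the preceding step, some order sends $\theta_0$ to a point $\theta'\in U$, and another sends a point $\theta''\in U$ exactly to $\theta^*$. Applying (9) repeatedly, write

$$\theta''=\Psi_{l_1}\circ\dots\circ\Psi_{l_k}(\theta_k),\qquad\theta_k\in U.$$

The same composition sends $\theta'$ to within $2r\,2^{-k}$ of $\theta''$. The last order is a fixed Lipschitz map, so $k=\log_2(1/\varepsilon)+O(1)$ gives final error below $\varepsilon$. Each $\Psi_l$ uses $O(1/\eta)$ steps. This proves the theorem.

For the corollary, $\mathcal C$ is dense and every finite order has positive probability, which gives the first claim. The support of a stationary law is closed and invariant under every $T_i$, which gives the second. A continuous function $\mathcal V$ that never increases satisfies $\mathcal V(\theta^*)\le\mathcal V(\theta_0)$ for all $\theta_0,\theta^*\in\mathcal C$, which gives the third. ∎

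### C.3 Proof of Theorem 5.1

(1) Since $\sigma$ is odd, $F^*(x)=A\int\sigma(w\cdot x)\,d\nu(w)$ for a finitely supported probability measure $\nu$, with any unused mass placed at $0$.

Divide $\mathbb R^d$ into slabs whose $\mu$-masses equal the masses of the atoms of $\nu$. In the interior of each slab, choose a closed box carrying almost all of its mass. An OP diffeomorphism can shrink these disjoint boxes towards their centers, and another can move the centers to the atoms. Theorem 2.4 then gives a sentence $h$ with

$$\sup_{x\in\Omega}\Big|A\int\sigma(h(w)\cdot x)\,d\mu(w)-F^*(x)\Big|<\varepsilon/3.$$

(2) Consider the deterministic version of SGD in which the average over neurons is replaced by integration against the transported measure $\mu$. Track $h$ in this model. For small $\eta$, this gives a finite order, with effective steps $\gamma_1,\dots,\gamma_k$, whose output error is below $2\varepsilon/3$. Fix this order.

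(3) Apply it at width $m$, and call the effective steps $\gamma_t^{(m)}$. The neuron map after $t$ steps depends continuously on the first $t$ effective steps, uniformly in $w$. Induction on $t$ and the law of large numbers therefore give $\gamma_t^{(m)}\to\gamma_t$ almost surely.

The final integrand is bounded and is continuous in $x$ on the compact set $\Omega$. By the uniform law of large numbers, the network output converges uniformly on $\Omega$, almost surely, to the deterministic output. Its error is therefore below $\varepsilon$ with probability tending to one. ∎
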